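\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Fragmentation of Gaussian max-mixtures in decentralised possibilistic inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In possibility theory, a sensor network can reproduce a centralised Bernoulli filter in the limit of many consensus iterations, using closed-form operations on Gaussian max-mixtures. We ask whether the growth of the max-mixture also approaches its centralised behaviour. For an established track following a scalar random walk in Poisson clutter, exact averaging needs at most two terms per observation. We prove that, when the process noise is small, inexact averaging makes the number of indispensable terms grow exponentially in time, almost surely, however small the consensus error. Neither the admissible process noise nor the guaranteed rate deteriorates with the number of iterations. The lower bound holds in every dimension and for the terms above any pruning threshold. We also show that the condition on the process noise cannot be removed and that, in generic linear-Gaussian models with birth and death, one false alarm can create a term for every walk on the network.
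\end{abstract}

\begin{keyword}
Possibility theory \sep decentralised fusion \sep mixture reduction \sep target tracking
\end{keyword}

\end{frontmatter}

\section{Introduction}

Trackers that exchange posteriors over a sensor network must control both the information lost in fusion and the size of the messages. Houssineau, Cai, Uney and Delande \cite{HCUD} addressed the first issue with possibility theory. In their scheme, each of the $n$ nodes raises the prior and the Markov transition to the power $1/n$, assimilates its own observations, and performs $L$ iterations of weighted geometric averaging with its neighbours. As $L\to\infty$, each node obtains the $n$-th root of the centralised posterior. For the possibilistic Bernoulli filter \cite{RHA}, all these operations map Gaussian max-mixtures to Gaussian max-mixtures.

The implementation in \cite{HCUD} nevertheless relies on pruning and merging \cite{Hou}, because products of max-mixtures have many terms. Yet a term of a max-mixture that never attains the maximum can be deleted with no error at all. It is therefore natural to ask how many terms the decentralised filter really needs, and whether better consensus brings their growth closer to that of the centralised filter. We show that it does not. Linear growth under exact averaging can turn into exponential growth under an arbitrarily small consensus error.

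The closest earlier results that we know of concern piecewise quadratic dynamic programming. Bhathena et al.\ \cite{BFGK} showed that scalar value functions on a tree have linearly many pieces, and our upper bounds adapt their argument. Other structured graphs are treated in \cite{BFGK2}. Pruning in max-plus methods for optimal control is studied in \cite{GMQ}. It is also known from stochastic programming that averaging over exponentially many scenarios can make a value function intractable in the worst case \cite{DS}, and our last construction is in that spirit. Our main lower bound is of a different kind, since it holds for almost every sequence of observations. The boundaries between terms can be viewed as shocks of a randomly forced Hamilton--Jacobi equation. For a single such equation on the circle, with non-degenerate smooth forcing, the stationary solution has finitely many shocks \cite{EKMS}. We find that, in our model, coupling the equations by consensus makes the shocks asymptotically dense.

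This work makes three contributions:
\begin{enumerate}[nosep]
\item For a slowly moving target in Poisson clutter, inexact consensus is proved to give exponentially many terms almost surely, in any dimension, at a rate bounded below independently of $L$.
\item For scalar states, exact averaging is shown to be necessary and sufficient for sub-exponential growth in this regime. A second regime is identified, with large process noise, where the expected number of terms on the observed region stays bounded.
\item For generic linear-Gaussian models with birth and death, the worst-case number of terms is bounded below by a number of walks on the network. This matches the rate of our scalar upper bound.
\end{enumerate}

Section~\ref{sec:review} recalls the filter and Section~\ref{sec:count} gives upper bounds. The main result is in Section~\ref{sec:main}. General models are considered in Section~\ref{sec:general} before concluding in Section~\ref{sec:conclusion}. All proofs are in the appendix.

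\section{Review of the decentralised possibilistic Bernoulli filter}
\label{sec:review}

\subsection{General recursion}

A possibility function (p.f.) on $\mathbb{R}^d$ is a non-negative function with supremum $1$. The Gaussian p.f.\ is $\overline{\mathrm N}(x;z,P)=\exp(-\frac12(x-z)^\top P^{-1}(x-z))$, and a Gaussian max-mixture is a maximum of finitely many weighted Gaussian p.f.s. A Bernoulli p.f.\ consists of a possibility of existence $\alpha$, a possibility of non-existence, and a spatial p.f.\ $f$. The possibilities of birth and survival are denoted by $\tau_{01}$ and $\tau_{11}$.

We use the model of \cite[Section~5]{HCUD}, with spatial prior $f_0=\overline{\mathrm N}(\cdot\,;z_0,P_0)$, transition $\overline{\mathrm N}(x;Gx',Q)$, observation density $\mathrm N(y;Hx,R)$ and Poisson false alarms of intensity $\lambda>0$. The matrices $P_0$, $Q$ and $R$ are positive definite. The possibilities of detection $\alpha_{\mathrm d}$ and of detection failure $\beta_{\mathrm d}$ are constants in $(0,1]$, with $\alpha_{\mathrm d}|2\pi R|^{-1/2}>\lambda$. The likelihood of a finite set $Y$ of observations, called a \emph{scan}, is then proportional to $e^{-c_Y(x)}$, where
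\[
c_Y(x)=\min\Big\{b,\ \min_{y\in Y}\tfrac12(y-Hx)^\top R^{-1}(y-Hx)\Big\},
\quad
b=\log\frac{\alpha_{\mathrm d}|2\pi R|^{-1/2}}{\beta_{\mathrm d}\lambda}>0 .
\]

The network is a connected undirected graph with $n\geq2$ nodes, and node $i$ collects the scan $Y_k^i$ at time $k\geq 1$. One consensus iteration replaces the p.f.\ $f^{(j)}$ of node $j$ by the normalised version of $\prod_i (f^{(i)})^{\Gamma_{ij}}$. We assume throughout:
\begin{enumerate}[label=A\arabic*,series=ass]
\item\label{A1} The matrix $\Gamma$ is doubly stochastic, and $\Gamma_{ij}>0$ exactly when $i$ and $j$ are equal or adjacent.
\end{enumerate}
Let $A=\Gamma^L$ with $L\geq1$. The averaging is \emph{exact} if all entries of $A$ equal $1/n$. Let $\bar A_{ij}$ be $1$ if $A_{ij}>0$, i.e.\ if $i$ and $j$ are at most $L$ hops apart, and $0$ otherwise. The largest eigenvalue $\rho$ of the symmetric matrix $\bar A$ lies in $[2,n]$.

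It is convenient to represent a local p.f.\ $f$ by its \emph{cost} $-n\log f$, up to an additive constant. Let $V_k^j$ and $W_k^j$ be the predicted and fused spatial costs at node $j$, with no pruning or merging. When $\tau_{01}=0$, they satisfy $W_0^j=-\log f_0$ and
\begin{equation}
\label{eq:rec}
V_k^j=\cT W_{k-1}^j,\qquad
W_k^j=\sum_{i=1}^n A_{ij}\big(V_k^i+n\,c_{Y_k^i}\big),
\end{equation}
where
\[
\cT W(x)=\min_{x'}\Big\{W(x')+\tfrac12(x-Gx')^\top Q^{-1}(x-Gx')\Big\}.
\]
With exact averaging, all the $W_k^j$ equal the negative logarithm of the centralised posterior, up to a constant.

\subsection{Indispensable terms}

Each cost $W$ is a minimum of finitely many quadratics, by which we mean polynomials of degree at most $2$. A quadratic is \emph{indispensable} on an open set $B$ if it coincides with $W$ on a non-empty open subset of $B$. Every finite max-mixture representing the p.f.\ on $B$ contains the corresponding terms and, by continuity, these terms suffice. We denote their number for $W_k^j$ by $N_k^j(B)$, and set $N_k^j=N_k^j(\mathbb{R}^d)$.

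A \emph{kink} of $W$ is a point with no neighbourhood on which $W$ is a single quadratic. The set $K(W)$ of kinks is closed and has zero volume. It is finite when $d=1$.

\section{Counting terms}
\label{sec:count}

In this section and the next, we consider an established track under the following conditions:
\begin{enumerate}[label=A\arabic*,resume=ass]
\item\label{A2} It holds that $G=H=I$, $Q=qI$, $R=rI$ and $P_0=p_0I$. The target may exist initially and may survive, but there is no later birth: $\alpha_0,\tau_{11}>0$ and $\tau_{01}=0$.
\item\label{A3} The observed region $\cO$ is compact and convex, has non-empty interior and contains $z_0$. The scans are independent. Each consists of a Poisson process of intensity $\lambda$ on $\cO$ and, independently with probability $p_{\mathrm d}$, of a draw from $\mathrm N(x_k,rI)$ which is kept if it falls in $\cO$.
\end{enumerate}
The true trajectory $(x_k)$ is fixed and arbitrary, so random trajectories are covered by conditioning. Under~\ref{A2}, an observation affects $c_Y$ only within the gate radius $r_{\mathrm g}=\sqrt{2rb}$. Writing $|\cdot|$ for volume and $B(x,h)$ for an open ball, each point of $\cO$ lies in a gate of a given scan with probability at least
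\[
p=\inf_{x\in\cO}\big(1-e^{-\lambda|B(x,r_{\mathrm g})\cap\cO|}\big)>0 .
\]

\begin{proposition}
\label{prop:upper}
Assume \ref{A1}--\ref{A3} and $d=1$. If the averaging is exact, then
\[
N_k^j\leq 1+2\sum_{t=1}^k\sum_{i=1}^n\#Y_t^i .
\]
In general, $N_k^j\leq 1+2\sum_{t=1}^k\sum_{i=1}^n(\bar A^{k-t+1})_{ij}\,\#Y_t^i$, and $\limsup_k (N_k^j)^{1/k}\leq\rho$ almost surely.
\end{proposition}

The second bound counts each observation once for every walk along which it can reach node $j$. The next example shows why different walks can leave different traces.

\begin{example}
\label{ex:split}
Suppose that two neighbours hold the costs $\frac a2(x-z_j)^2-\sigma|x|$, $j=1,2$, with $a,\sigma>0$. Both have two terms and a kink at $0$. After prediction, the kink of node $j$ is at $-qaz_j$. If $z_1\neq z_2$, by however little, the next fusion has two kinks and three indispensable terms.
\end{example}

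This does not by itself imply sustained growth. Prediction also merges nearby kinks and carries kinks out of the observed region, and each new gate can erase many older terms.

\section{Fragmentation under inexact consensus}
\label{sec:main}

Let $m(A)$ be the largest size of a set of nodes which are pairwise at most $L$ hops apart and whose columns in $A$ are linearly independent. Then $m(A)\geq2$ whenever the averaging is inexact. Indeed, the columns of $A$ are then not all equal, so two adjacent nodes have different columns. These columns both sum to $1$ and hence are not proportional. Define
\[
\theta_m=1-\frac{m-1}{m+1}\,p^m<1,\qquad 2\leq m\leq n .
\]

\begin{theorem}
\label{thm:main}
Assume \ref{A1}--\ref{A3}, and fix $m\in\{2,\dots,n\}$ and $\theta\in(\theta_m,1)$. There exists $q_0>0$, independent of the graph on the $n$ nodes, of $\Gamma$, of $L$ and of the trajectory, such that the following holds almost surely if $q\leq q_0$ and $m(A)\geq m$. For every radius $h_0>0$ there is a random constant $c>0$ such that
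\[
N_k^j(B)\geq
\begin{cases}
c\,\theta^{-k} & \text{if } d=1,\\
c\,\theta^{-k/(2d)} & \text{if } d\geq2,
\end{cases}
\]
for all times $k$, all nodes $j$ and all balls $B\subseteq\cO$ of radius $h_0$.
\end{theorem}

Two aspects of Theorem~\ref{thm:main} deserve emphasis. First, the size of the consensus error enters neither $q_0$ nor $\theta$. Second, the terms accumulate everywhere in the observed region and not merely in the tails of the p.f. These observations yield two corollaries.

\begin{corollary}
\label{cor:dichotomy}
Assume \ref{A1}--\ref{A3} and $d=1$. There exist $q_0>0$ and $\gamma>1$, independent of $\Gamma$ and $L$, such that for $q\leq q_0$, almost surely:
\begin{enumerate}[label=\roman*),nosep]
\item if the averaging is exact, then $N_k^j=O(k)$;
\item otherwise, $\gamma\leq\liminf_k(N_k^j)^{1/k}\leq\limsup_k(N_k^j)^{1/k}\leq\rho$.
\end{enumerate}
If $\Gamma$ is symmetric and the graph is not complete, the second case holds for every finite $L$.
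\end{corollary}

\begin{corollary}
\label{cor:pruning}
Under the conditions of Theorem~\ref{thm:main}, and for every threshold $\tau<1$, the same lower bounds hold for the number of indispensable terms of the normalised spatial p.f.\ whose weight exceeds $\tau$.
\end{corollary}

If $\Gamma$ is invertible and $L$ is at least the diameter of the graph, then $m(A)=\rho=n$. For scalar states, the growth factor per time step is then at most $n$, while the lower bound tends to $(n+1)/2$ as $q\to0$ and then $p\to1$. The last limit corresponds to a small $\beta_{\mathrm d}$ and a large expected number $\lambda|\cO|$ of false alarms.

\begin{example}
Consider the path with four nodes from \cite[Section~7.1]{HCUD}, with weight $1/3$ on each edge. The eigenvalues of $\Gamma$ are $1$, $1/3$ and $(1\pm\sqrt2)/3$, so $m(A)=\min\{L+1,4\}$. For $d=1$, in the limit above, the bounds on the growth factor are:
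\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $L=1$ & $L=2$ & $3\leq L<\infty$ & exact averaging\\ \hline
Lower bound & $3/2$ & $2$ & $5/2$ & $1$\\
Upper bound & $(3+\sqrt5)/2$ & $(3+\sqrt{17})/2$ & $4$ & $1$
\end{tabular}
\end{center}
Both bounds are non-decreasing in $L$ for as long as $L$ is finite.
\end{example}

The proof of Theorem~\ref{thm:main} follows the gaps between kinks rather than the kinks themselves. Prediction may destroy any number of kinks, but it stretches a gap by a factor close to $1$ at most. Once the gaps are small, the randomness of the observations displaces the kinks of different nodes by almost independent amounts. Superposing $m$ independently displaced sets then multiplies the mean distance to a kink by at most $2/(m+1)$ when $d=1$. The next result shows that stretching can win this competition, so that some condition on $q$ is needed.

\begin{proposition}
\label{prop:fast}
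Assume \ref{A1}--\ref{A3}, $d=1$ and $p>1-1/\rho$. For all sufficiently large $q$, it holds that $\sup_k\E\,N_k^j(\operatorname{int}\cO)<\infty$ at every node.
\end{proposition}

\begin{remark}
Fragmentation comes from averaging predictions. If only the likelihoods are averaged, as in likelihood consensus \cite{Hlinka}, then $W_k^j=V_k^j+n\sum_iA_{ij}c_{Y_k^i}$. The proof of Proposition~\ref{prop:upper} then gives the linear bound for every $A$ when $d=1$. The price is that an observation never travels more than $L$ hops.
\end{remark}

\section{General linear-Gaussian models}
\label{sec:general}

We now drop \ref{A2} and \ref{A3}, allow birth and death, and consider the worst case over the observations. Let $J_0=P_0^{-1}$ and, for $t\geq1$,
\begin{align*}
J_t&=(GJ_{t-1}^{-1}G^\top+Q)^{-1}+nH^\top R^{-1}H, & C_t&=(J_t+G^\top Q^{-1}G)^{-1},\\
F_t&=C_tG^\top Q^{-1}, & \Sigma_t&=HF_1\cdots F_{t-1}C_tH^\top .
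\end{align*}
Here $J_t$ is the information matrix of the centralised Kalman filter and $F_t$ is the corresponding smoother gain.

\begin{theorem}
\label{thm:worst}
Assume \ref{A1}, $z_0=0$ and $\alpha_0=\tau_{11}=1>\tau_{01}$. Assume also that the columns of $A$ are distinct and that $\Sigma_t\neq0$ for $1\leq t\leq k$. For any nodes $i$ and $j$, there exist a ball $B$ and scans, with two observations in $Y_1^i$ and one in every other scan, such that
\[
N_k^j(B)\geq 1+(\bar A^k)_{ij},
\]
whereas the centralised filter has at most two indispensable terms on $B$. If $G$ is invertible and $H\neq0$, then for almost every $(Q,R,P_0)$ all the $\Sigma_t$ are non-zero.
\end{theorem}

Since $\bar A$ is primitive, $(\bar A^k)_{ij}$ is of order $\rho^k$. The factor $\rho$ in Proposition~\ref{prop:upper} is therefore optimal in the worst case when the columns of $A$ are distinct. The theorem also covers constant-velocity transition matrices with position-only sensors, for almost all covariances.

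\section{Conclusion}
\label{sec:conclusion}

The decentralised possibilistic filter converges to the centralised one as the number of consensus iterations increases, but the growth rate of its max-mixture need not. For a slowly moving target in clutter, any residual consensus error eventually produces exponentially many indispensable terms, including terms with weights arbitrarily close to $1$. This concerns exact representation and does not rule out accurate approximation by merging.

Several questions remain open. The almost-sure result is limited to isotropic random walks without rebirth, and the linear bound for exact averaging is proved here only for scalar states. The exact almost-sure growth factor is not determined. Finally, our proof starts the fragmentation with a very rare burst of false alarms, so it gives no useful estimate of the time at which growth begins.

\begin{thebibliography}{99}

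\bibitem{BFGK} A.~Bhathena, S.~Fattahi, A.~G\'omez, S.~K\"u\c{c}\"ukyavuz, A parametric approach for solving convex quadratic optimization with indicators over trees, arXiv:2404.08178 (2024).

\bibitem{BFGK2} A.~Bhathena, S.~Fattahi, A.~G\'omez, S.~K\"u\c{c}\"ukyavuz, Solving convex quadratic optimization with indicators over structured graphs, arXiv:2603.02103 (2026).

\bibitem{DS} M.~Dyer, L.~Stougie, Computational complexity of stochastic programming problems, Mathematical Programming 106 (2006).

\bibitem{EKMS} W.~E, K.~Khanin, A.~Mazel, Ya.~Sinai, Invariant measures for Burgers equation with stochastic forcing, Annals of Mathematics 151 (2000).

\bibitem{GMQ} S.~Gaubert, W.~McEneaney, Z.~Qu, Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms, IEEE Conference on Decision and Control (2011).

\bibitem{Hlinka} O.~Hlinka, O.~Slu\v{c}iak, F.~Hlawatsch, P.~M.~Djuri\'c, M.~Rupp, Likelihood consensus and its application to distributed particle filtering, IEEE Transactions on Signal Processing 60 (2012).

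\bibitem{Hou} J.~Houssineau, A linear algorithm for multi-target tracking in the context of possibility theory, IEEE Transactions on Signal Processing 69 (2021).

\bibitem{HCUD} J.~Houssineau, H.~Cai, M.~Uney, E.~Delande, Decentralised possibilistic inference with applications to target tracking, arXiv:2209.12245.

\bibitem{Kneser} M.~Kneser, \"Uber den Rand von Parallelk\"orpern, Mathematische Nachrichten 5 (1951).

\bibitem{RHA} B.~Ristic, J.~Houssineau, S.~Arulampalam, Target tracking in the framework of possibility theory: the possibilistic Bernoulli filter, Information Fusion 62 (2020).

\bibitem{SA} M.~Sharir, P.~K.~Agarwal, Davenport--Schinzel Sequences and Their Geometric Applications, Cambridge University Press (1995).

\end{thebibliography}

\appendix

\section{Theory}

\subsection{Results in Section~\ref{sec:count}}

Under \ref{A2} and \ref{A3}, define
\[
J=\max\Big\{\frac1{p_0},\ \frac nr+\sqrt{\frac n{rq}}\Big\},\qquad
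\mu=1+qJ,\qquad
\delta=(\mu-1)(1+\diam\cO).
\]
These constants do not depend on $A$, and $\mu\to1$ and $\delta\to0$ as $q\to0$. Let $\mathcal C$ be the class of minima of finitely many quadratics
\[
P(x)=\tfrac a2\|x-z\|^2+\text{constant},\qquad 0<a\leq J,\quad z\in\cO .
\]
The operator $\cT$ acts term by term and replaces $a$ by $a/(1+qa)$. Adding quadratics adds their curvatures $a$ and takes a convex combination of their centres $z$. The columns of $A$ sum to $1$, and $J/(1+qJ)+n/r\leq J$ because $J(J-n/r)\geq n/(rq)$. Hence $V_k^j$ and $W_k^j$ belong to $\mathcal C$ whenever all observations lie in $\cO$.

\begin{lemma}
\label{lem:sum}
If $W$ and $W'$ are minima of finitely many quadratics, then $K(W+W')=K(W)\cup K(W')$.
\end{lemma}

\begin{proof}
The inclusion $\subseteq$ is clear. Suppose that $W+W'$ is a single quadratic on a ball $B$. On some smaller ball, $W$ and $W'$ coincide with two of their respective terms $P$ and $P'$. Thus $W+W'=P+P'$ on all of $B$. Since $W\leq P$ and $W'\leq P'$, both inequalities are equalities on $B$.
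\end{proof}

\begin{lemma}
\label{lem:pred}
Let $W\in\mathcal C$ and $V=\cT W$. If $\dist(x,\cO)\leq1$, the minimum defining $V(x)$ is attained within distance $\delta$ of $x$. Moreover, minimisers $X(x)$ can be chosen for $x\notin K(V)$ so that:
\begin{enumerate}[label=\roman*),nosep]
\item $\dist(x,K(V))\leq\mu\dist(X(x),K(W))$;
\item $X(x)\in\cO$ and $\|X(x)-x\|\leq\delta$ if $x\in\cO$;
\item $\int_\cO\varphi(X(x))\,\mathrm dx\leq\mu^d\int_\cO\varphi$ for every measurable $\varphi\geq0$;
\item if $d=1$, then $X$ is increasing, and two points separated by a kink of $V$ have images separated by a kink of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $V(x)=\cT P(x)$ for a term $P$ of $W$, let $X_P(x)=z+(x-z)/(1+qa)$. Then
\[
V(x)\leq W(X_P(x))+\frac{\|x-X_P(x)\|^2}{2q}\leq P(X_P(x))+\frac{\|x-X_P(x)\|^2}{2q}=V(x).
\]
So $X_P(x)$ is a minimiser and $W=P$ at this point. It lies on the segment from $x$ to $z$, at distance at most $qJ\|x-z\|$ from $x$. This proves the first claim.

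For $x\notin K(V)$, there is a unique term $P$ with $V=\cT P$ near $x$. Set $X(x)=X_P(x)$, which satisfies ii). If $B(x,h)$ contains no kink of $V$, then $V=\cT P$ on this ball, so $W=P$ on its image under $X_P$. The image contains $B(X(x),h/\mu)$, which proves i).

In particular, $X(x)$ determines $P$ and therefore $x$. The map $X$ is thus injective and locally affine with Jacobian at least $\mu^{-d}$, which gives iii).

Adding the optimality inequalities of two minimisers gives $(x-\tilde x)^\top(X(x)-X(\tilde x))\geq0$, so $X$ is increasing when $d=1$. Consecutive components of $\mathbb R\setminus K(V)$ correspond to different terms $P$, so $W$ has a kink between their images. This proves iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
We count break points as in \cite{BFGK}. Let $\kappa_k^j=\#K(W_k^j)$, so that $\kappa_0^j=0$ and $N_k^j\leq1+\kappa_k^j$. By Lemma~\ref{lem:pred}~iv), prediction does not increase the number of kinks. Each observation is active in $c_Y$ on an interval, so $\#K(c_Y)\leq2\,\#Y$. Therefore
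\[
\kappa_k^j\leq\sum_i\bar A_{ij}\big(\kappa_{k-1}^i+2\,\#Y_k^i\big),
\]
which iterates to the general bound. Since $\bar A$ has norm $\rho\geq2$, it follows that $\E N_k^j=O(\rho^k)$. Markov's inequality and the Borel--Cantelli lemma give the almost-sure statement. With exact averaging, the functions $V_k^i$ coincide, so $\kappa_k^j\leq\kappa_{k-1}^j+2\sum_i\#Y_k^i$.
\end{proof}

\subsection{Results in Section~\ref{sec:main}}

The first lemma quantifies the effect of superposing independently displaced sets. The volume inequality in its proof goes back to Kneser \cite{Kneser}.

\begin{lemma}
\label{lem:overlay}
Let $s_1,\dots,s_m$ be independent and uniform on a closed ball $B\subset\mathbb R^d$. Let $K_1,\dots,K_m$ be closed sets containing $\partial B$, and let $Z_j=\dist(s_j,K_j)^d$. Then
\[
\E\min_j Z_j\leq\frac2{m+1}\cdot\frac1m\sum_{j=1}^m\E Z_j .
\]
\end{lemma}

\begin{proof}
Fix $j$. For $s\in B$, let $\pi(s)$ be a nearest point of $K_j$. It belongs to $B$, and $(s-s')^\top(\pi(s)-\pi(s'))\geq0$ for all $s,s'\in B$. For $0<v<1$, the map $\phi(s)=vs+(1-v)\pi(s)$ therefore satisfies $\|\phi(s)-\phi(s')\|\geq v\|s-s'\|$. It sends $\{s\in B:\dist(s,K_j)\leq h\}$ into $\{s\in B:\dist(s,K_j)\leq vh\}$ and has a $v^{-1}$-Lipschitz inverse. The volume of the second set is thus at least $v^d$ times that of the first.

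Hence the distribution function $\Phi_j$ of $Z_j$ satisfies $\Phi_j(ut)\geq u\Phi_j(t)$ for $0<u<1$. If $\chi_j$ is its quantile function, it follows that $\chi_j(u)/u$ is non-decreasing. Chebyshev's inequality for oppositely monotone functions, under the probability measure $2u\,\mathrm du$ on $(0,1)$, gives
\begin{align*}
\int_0^\infty(1-\Phi_j)^m&=\int_0^1m(1-u)^{m-1}\chi_j(u)\,\mathrm du\\
&\leq\int_0^1 2um(1-u)^{m-1}\,\mathrm du\int_0^1\chi_j(u)\,\mathrm du=\frac{2\,\E Z_j}{m+1}.
\end{align*}
Finally, $\E\min_jZ_j=\int_0^\infty\prod_j(1-\Phi_j)\leq\frac1m\sum_j\int_0^\infty(1-\Phi_j)^m$ by the inequality between geometric and arithmetic means.
\end{proof}

Fix a set $\cJ$ of $m$ nodes, pairwise at most $L$ hops apart, whose columns in $A$ are linearly independent. Fix also a set $\cI$ of $m$ nodes such that $(A_{ij})_{i\in\cI,j\in\cJ}$ is invertible. Define
\[
D_W(x)=\min\{1,\dist(x,K(W))\}^d,\qquad
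\Delta_k=\min_{j\in\cJ}D_{V_k^j},\qquad
\Psi_k=\int_\cO\Delta_k .
\]
The variable $\Psi_k$ is measurable with respect to the $\sigma$-field $\mathcal F_k$ generated by the scans strictly before time $k$.

For $j\in\cJ$, Lemma~\ref{lem:sum} gives $D_{W_k^j}\leq\Delta_k$. Let $X^j$ be the map of Lemma~\ref{lem:pred} for $W_k^j$. Then, for \emph{any} scans in $\cO$ at time $k$ and for $x\notin K(V_{k+1}^j)$,
\begin{equation}
\label{eq:det}
D_{V_{k+1}^j}(x)\leq\mu^d\Delta_k(X^j(x)),\qquad
\Psi_{k+1}\leq\int_\cO D_{V_{k+1}^j}\leq\mu^{2d}\Psi_k .
\end{equation}

\begin{lemma}
\label{lem:contract}
For $\theta\in(\theta_m,1)$, there is $q_0>0$, independent of $A$ and of the trajectory, with the following property. If $q\leq q_0$, there is $\psi>0$, which may depend on $A$ and $q$, such that for every $k$
\[
\E[\Psi_{k+1}\mid\mathcal F_k]\leq\theta\,\Psi_k\qquad\text{on the event }\{\Psi_k\leq\psi\}.
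\]
\end{lemma}

\begin{proof}
We condition on $\mathcal F_k$, write $Y^i=Y_k^i$ and $Y=(Y^i)_i$, and assume that $\delta\leq1/2$. Let $h=\sup_\cO\Delta_k^{1/d}$. The function $\Delta_k^{1/d}$ is $1$-Lipschitz. By convexity, $|B(x,t)\cap\cO|\geq c_1t^d$ for $x\in\cO$ and $t\leq1$, with $c_1>0$. Hence $\Psi_k\geq c_1(h/2)^{2d}$, and $h$ can be made as small as required through the choice of $\psi$. We require in particular that $\mu h<\delta$.

\medskip\noindent\emph{Step 1: points with a clear association.}
Call $x$ \emph{$t$-clear} if, for each $i\in\cI$, there is $y_i\in Y^i$ such that
\[
\|x-y_i\|+t<r_{\mathrm g}\quad\text{and}\quad\|x-y_i\|+t<\|x-y\|\ \text{ for all } y\in Y^i\setminus\{y_i\}.
\]
If $x$ is $t$-clear, then any $x'$ is $(t-2\|x-x'\|)$-clear, with the same $y_i$.

A given $x\in\cO$ lies in a gate of all $m$ scans with probability at least $p^m$. If it does but is not $t$-clear, then one of these scans has a point whose distance to $x$ is within $t$ of $r_{\mathrm g}$, or two points whose distances to $x$ differ by at most $t$. The first two factorial moment densities of a scan are bounded by $\Lambda$ and $\Lambda^2$, where $\Lambda=\lambda+(2\pi r)^{-d/2}$. As $\cO$ is bounded, it follows that
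\begin{equation}
\label{eq:clear}
\mathbb P(x\text{ is $t$-clear})\geq p^m-Ct,\qquad x\in\cO,\ t>0,
\end{equation}
with $C$ depending only on $m$, $\Lambda$ and $\cO$.

\medskip\noindent\emph{Step 2: an almost invisible perturbation.}
Let $s=(s_j)_{j\in\cJ}$ have independent components, uniform on the closed ball $B_\eta$ of radius $\eta$ about $0$, and be independent of $Y$. Define $(u_i)_{i\in\cI}$ by the invertible linear system
\begin{equation}
\label{eq:shift}
s_j=\frac{qn}r\sum_{i\in\cI}A_{ij}u_i,\qquad j\in\cJ .
\end{equation}
There is a deterministic $\bar u=O(\eta)$ such that all $\|u_i\|\leq\bar u$. Take $\eta$ so small that $\eta,\bar u\leq\delta$. Replace $Y^i$ by $Y^i+u_i$ for $i\in\cI$, and denote the resulting versions of $W_k^j$, $V_{k+1}^j$, $X^j$ and $\Psi_{k+1}$ by $\tilde W^j$, $\tilde V^j$, $\tilde X^j$ and $\tilde\Psi$. Write $\tilde D_j=D_{\tilde V^j}$.

The total variation distance between the laws of the original and perturbed scans tends to $0$ with $\eta$, uniformly in $x_k$. Indeed, the symmetric difference of $\cO$ and $\cO+u_i$ has vanishing volume, and the Gaussian density is bounded and Lipschitz. The event $\mathcal E$ that all points of $Y$ are farther than $\bar u$ from $\partial\cO$ has probability tending to $1$, also uniformly. On $\mathcal E$, the perturbed scans lie in $\cO$ for every $s$.

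Regard $\Psi_{k+1}$ as a function of the scans, set to $0$ when they are not contained in $\cO$. By \eqref{eq:det}, it takes values in $[0,\mu^{2d}\Psi_k]$. Consequently,
\begin{equation}
\label{eq:tv}
\E\Psi_{k+1}\leq\E[\tilde\Psi\,\mathbf 1_{\mathcal E}]+\varepsilon(\eta)\mu^{2d}\Psi_k,
\end{equation}
where $\varepsilon(\eta)$ is deterministic, does not depend on $k$, and tends to $0$ with $\eta$.

\medskip\noindent\emph{Step 3: the perturbation translates the kinks.}
Fix $Y$ in $\mathcal E$, an $8\delta$-clear point $x\in\cO$ and $j\in\cJ$. For $i\in\cI$ and $\|x'-x\|\leq4\delta$, we have $c_{Y^i}(x')=\|x'-y_i\|^2/(2r)$. Since $c_{Y^i+u_i}(x')=c_{Y^i}(x'-u_i)$, equation \eqref{eq:shift} gives
\[
\tilde W^j(x')=W_k^j(x')-s_j^\top x'/q+\text{constant},\qquad\|x'-x\|\leq3\delta .
\]
For such $x'$ and any $\tilde x$, completing the square yields
\[
\tilde W^j(x')+\frac{\|\tilde x-x'\|^2}{2q}
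=W_k^j(x')+\frac{\|\tilde x+s_j-x'\|^2}{2q}-\frac{s_j^\top\tilde x}q+\text{constant}.
\]
If $\tilde x\in B(x,\delta)$, Lemma~\ref{lem:pred} shows that the minima defining $\tilde V^j(\tilde x)$ and $V_{k+1}^j(\tilde x+s_j)$ are both attained within $3\delta$ of $x$. So $\tilde V^j$ and $V_{k+1}^j(\cdot+s_j)$ differ by an affine function on $B(x,\delta)$, and they have the same kinks there. By \eqref{eq:det}, $\tilde V^j$ has a kink within distance $\mu h<\delta$ of $x$. Therefore
\[
\tilde D_j(x)=\dist\big(s_j,\,K(V_{k+1}^j)-x\big)^d\leq(\mu h)^d,
\]
and the set on the right does not depend on $s$.

\medskip\noindent\emph{Step 4: superposition.}
Let $Z_j$ be the $d$-th power of the distance from $s_j$ to $(K(V_{k+1}^j)-x)\cup\partial B_\eta$. Then $Z_j\leq\tilde D_j(x)$, with equality outside the event $\mathcal B_j=\{\|s_j\|>\eta-\mu h\}$. This event does not depend on $x$ and has probability at most $d\mu h/\eta$. Since
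\[
\min_j\tilde D_j(x)\leq\min_jZ_j+\sum_j\tilde D_j(x)\mathbf 1_{\mathcal B_j},
\]
Lemma~\ref{lem:overlay} gives, with $\E_s$ the expectation over $s$ alone,
\begin{equation}
\label{eq:point}
\E_s\min_j\tilde D_j(x)\leq\frac{\omega_{8\delta}(x)}m\sum_j\E_s\tilde D_j(x)+\sum_j\E_s\big[\tilde D_j(x)\mathbf 1_{\mathcal B_j}\big].
\end{equation}
Here $\omega_t(x)$ is $2/(m+1)$ if $x$ is $t$-clear for $Y$, and $1$ otherwise. Inequality \eqref{eq:point} also holds at the points of $\cO$ that are not $8\delta$-clear, because a minimum is at most an average.

Since $\|\tilde X^j(x)-x\|\leq\delta$, we have $\omega_{8\delta}(x)\leq\omega_{10\delta}(\tilde X^j(x))$. Integrating \eqref{eq:point} over $\cO$, and using \eqref{eq:det} and Lemma~\ref{lem:pred}~iii) for each $s$, we obtain
\[
\E_s\tilde\Psi\leq\mu^{2d}\int_\cO\omega_{10\delta}\,\Delta_k+\frac{md\mu h}\eta\,\mu^{2d}\Psi_k .
\]
The function $\Delta_k$ does not depend on $Y$, and $\E\,\omega_{10\delta}(x)\leq\theta_m+10C\delta$ by \eqref{eq:clear}. With \eqref{eq:tv}, this gives
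\[
\E\Psi_{k+1}\leq\mu^{2d}\Big(\theta_m+10C\delta+\varepsilon(\eta)+\frac{md\mu h}\eta\Big)\Psi_k .
\]
Choose $q_0$ such that $\delta\leq1/2$ and $\mu^{2d}(\theta_m+10C\delta)<\theta$ for all $q\leq q_0$. This choice does not involve $A$. Given $q$ and $A$, choose $\eta$ and then $\psi$ small enough for the whole factor to be at most $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $q_0$ and $\psi$ from Lemma~\ref{lem:contract}.

\medskip\noindent\emph{Reaching small gaps.}
Fix $j\in\cJ$ and $h>0$ with $(\mu h)^d|\cO|\leq\psi/2$. With a positive probability that does not depend on $k$, every ball $B(x,h)$ with $x\in\cO$ contains two false alarms of $Y_k^j$. These events are independent over $k$, so infinitely many of them occur. The function $c_{Y_k^j}$ vanishes at both false alarms, which none of its terms does, so it has a kink in the ball. As $A_{jj}>0$, Lemmas~\ref{lem:sum} and~\ref{lem:pred} give $\Psi_{k+1}\leq\psi/2$. Hence $\Psi_k\leq\psi/2$ infinitely often, almost surely.

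\medskip\noindent\emph{Exponential decay.}
Let $T$ be a finite stopping time with $\Psi_T\leq\psi/2$. By Lemma~\ref{lem:contract}, the process $(\theta^{-l}\Psi_{T+l})_{l\geq0}$, stopped when it first exceeds $\psi$, is a non-negative supermartingale. By the maximal inequality, it ever exceeds $\psi$ with conditional probability at most $1/2$. If it does, we restart at the next time at which $\Psi_k\leq\psi/2$. Almost surely there are only finitely many restarts, so $\Psi_k=O(\theta^k)$.

It follows that $\int_\cO D_{W_k^j}=O(\theta^k)$ for $j\in\cJ$. If $i$ and $j$ are adjacent, Lemmas~\ref{lem:sum} and~\ref{lem:pred} give $\int_\cO D_{W_{k+1}^i}\leq\mu^{2d}\int_\cO D_{W_k^j}$. Since the graph is connected,
\begin{equation}
\label{eq:decay}
\int_\cO D_{W_k^j}=O(\theta^k)\qquad\text{for every node } j .
\end{equation}

\medskip\noindent\emph{From gaps to terms.}
We may assume that $h_0\leq1$. Let $B\subseteq\cO$ have radius $h_0$, and write $W=W_k^j$ and $N=N_k^j(B)$.

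For $d=1$, the lower envelope of $N$ continuous functions, any two of which agree at no more than two points, has at most $2N-1$ pieces \cite{SA}. If the pieces of $W$ in $B$ have lengths $l_i$, the Cauchy--Schwarz inequality gives
\[
\int_BD_W\geq\frac14\sum_il_i^2\geq\frac{h_0^2}{2N}.
\]

For $d\geq2$, two indispensable terms agree at each kink in $B$. These kinks therefore lie in a union of at most $N^2$ spheres, hyperplanes or points. The $h$-neighbourhood of each such set meets $B$ in volume at most $C'h$, with $C'$ depending only on $d$. For $h=c_2/N^2$, with $c_2=c_2(d,h_0)$ small enough, at least half of the concentric ball of radius $h_0/2$ is thus farther than $h$ from $K(W)$. Hence $\int_BD_W\geq c_3N^{-2d}$ for some $c_3=c_3(d,h_0)>0$.

In both cases, comparison with \eqref{eq:decay} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Part i) follows from Proposition~\ref{prop:upper} and the law of large numbers for the false alarms. Part ii) follows from Proposition~\ref{prop:upper} and from Theorem~\ref{thm:main} with $m=2$ and $\gamma=1/\theta$. If $\Gamma$ is symmetric and $\Gamma^L$ has rank one, then $\Gamma$ has rank one. Being doubly stochastic, it has all entries equal to $1/n$, and the graph is complete.
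\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pruning}]
A cost $W\in\mathcal C$ attains its minimum in $\cO$ and is $(J\diam\cO)$-Lipschitz on $\cO$. By convexity of $\cO$, the p.f.\ $\exp(-(W-\min W)/n)$ exceeds $\tau$ on a ball in $\cO$ whose radius does not depend on $W$. Every term that is indispensable on this ball has weight greater than $\tau$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Let $\nu_k^j=\#(K(V_k^j)\cap\cO)$ and $W=W_k^j$. By Lemma~\ref{lem:pred}, at least $\nu_{k+1}^j-1$ components of $\cO\setminus K(W)$ contain a minimiser $X(x)$ with $x\in\cO$. At such a point, the derivative satisfies $|W'(X(x))|=|x-X(x)|/q\leq|\cO|/q$.

At most $q|\cO|$ of these components are longer than $1/q$. At most $1+2\sum_i\#Y_k^i$ have as left end point either $\min\cO$ or a kink of some $c_{Y_k^i}$. Each remaining component has a left end point $z\in K(V_k^i)\cap\cO$ for some $i$ with $\bar A_{ij}=1$, and the right derivative there satisfies
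\begin{equation}
\label{eq:flat}
|W'(z+)|\leq(|\cO|+J)/q .
\end{equation}

Choose a node $i_0$ with $nA_{i_0j}\geq1$, and condition on $\mathcal F_k$ and on all the scans at time $k$ except $Y_k^{i_0}$. A given $z\in K(V_k^i)\cap\cO$ lies in no gate of $Y_k^{i_0}$ with probability at most $1-p$. Otherwise, almost surely, $W'(z+)$ equals a known constant plus $nA_{i_0j}(z-y)/r$ for some $y\in Y_k^{i_0}$. Then \eqref{eq:flat} requires an observation in a known interval of length at most $2r(|\cO|+J)/q$. So \eqref{eq:flat} has conditional probability at most
\[
\zeta=1-p+2\Lambda r(|\cO|+J)/q .
\]
Consequently, $\E\nu_{k+1}^j\leq\zeta\sum_i\bar A_{ij}\E\nu_k^i+C''$, with $C''$ independent of $k$. The constant $J$ stays bounded as $q\to\infty$, so $\rho\zeta<1$ for large $q$, and $\E\nu_k^j$ is then bounded in $k$. The claim follows from $N_k^j(\operatorname{int}\cO)\leq1+\sum_i(\nu_k^i+2\,\#Y_k^i)$.
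\end{proof}

\subsection{Results in Section~\ref{sec:general}}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
We first omit birth and detection failures, i.e.\ we use \eqref{eq:rec} with $b=\infty$.

\medskip\noindent\emph{Scans with one observation.}
If $Y_t^l=\{y_t^l\}$ for all $t$ and $l$, then $W_t^l(x)=\frac12x^\top J_tx-x^\top\xi_t^l+\text{constant}$, where
\[
\xi_t^l=n\sum_{l'}A_{l'l}H^\top R^{-1}y_t^{l'}+\text{a linear function of the earlier observations}.
\]
The minimiser in $\cT W_t^l(x)$ is $X_t^l(x)=F_tx+C_t\xi_t^l$.

\medskip\noindent\emph{One false alarm.}
Choose a vector $e$ with $e^\top\Sigma_t\neq0$ for all $t\leq k$. Replace $y=y_1^i$ by the two points $y\pm\sigma Re$, with $\sigma>0$. This adds $-\sigma|e^\top(Hx-y)|+\sigma^2e^\top Re/2$ to the cost of that scan. All terms of the new cost at time $t$ have Hessian $J_t$, so this cost equals $W_t^l-\sigma\phi_t^{l,\sigma}$, where $\phi_t^{l,\sigma}$ is a maximum of finitely many affine functions.

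For a Lipschitz function $\phi$, strong convexity gives
\[
\cT(W_t^l-\sigma\phi)=\cT W_t^l-\sigma\,\phi\circ X_t^l+O(\sigma^2)
\]
uniformly on $\mathbb R^d$. Moreover, $\cT$ does not increase uniform distances. By induction on time, $\phi_k^{j,\sigma}$ converges uniformly as $\sigma\to0$ to
\[
\phi(x)=n\sum_w\Big(\prod_{t=1}^kA_{w_{t-1}w_t}\Big)\,|v^\top x+\zeta_w| .
\]
The sum is over the $(\bar A^k)_{ij}$ walks $i=w_0,\dots,w_k=j$ of positive weight, and
\[
v^\top=e^\top HF_1\cdots F_{k-1},\qquad
\zeta_w=\sum_{t=1}^{k-1}e^\top HF_1\cdots F_{t-1}C_t\,\xi_t^{w_t}-e^\top y .
\]
We have $v\neq0$ because $v^\top C_kH^\top=e^\top\Sigma_k$.

Let $t$ be the last time at which two distinct walks $w$ and $w'$ differ. The coefficient of $y_t^l$ in the linear form $\zeta_w-\zeta_{w'}$ is $n(A_{lw_t}-A_{lw'_t})\,e^\top\Sigma_tR^{-1}$. It is non-zero for some $l$, since the columns of $A$ are distinct. We can therefore fix observations for which all the $\zeta_w$ are distinct.

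Along the direction $v$, the function $\phi$ then has $1+(\bar A^k)_{ij}$ different slopes. Slopes of convex functions converge wherever the limit is differentiable. For a sufficiently small $\sigma$, which we now fix, $\phi_k^{j,\sigma}$ thus has at least this many indispensable affine terms. Let $B_0$ be a ball about $0$ on which they are all indispensable. The centralised recursion has two terms, one for each point of $Y_1^i$.

\medskip\noindent\emph{Birth, death and detection failures.}
Scale the likelihood so that it equals $e^{-c_Y(x)}$ for a target at $x$. For an absent target it then equals $\lambda|2\pi R|^{1/2}/\alpha_{\mathrm d}<1$. Omit all normalisations, which does not change the number of terms. All costs are then non-negative. A detection failure contributes $nb>0$ to a local cost, and a birth term has cost at least $-\log\tau_{01}>0$. Since $\alpha_0=\tau_{11}=1$, induction shows that the full spatial cost at time $k$ is the minimum of the cost studied above and of a function bounded below by some $b_k>0$, which does not depend on the observations.

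Since $z_0=0$, the cost studied above is homogeneous of degree $2$ in $x$ and the observations jointly. After all observations are multiplied by a sufficiently small $\epsilon>0$, it is below $b_k$ on $B=\epsilon B_0$ and so equals the full cost there. The same argument applies to the centralised filter, which proves both counts.

\medskip\noindent\emph{Genericity.}
Each $\Sigma_t$ is a rational function of $(Q,R,P_0)$. If $G$ is invertible and $R^{-1},P_0^{-1}\to0$, then $J_t\to0$, $F_t\to G^{-1}$ and
\[
\Sigma_t\to HG^{-t}Q\,(HG^{-1})^\top .
\]
For non-zero vectors $a$ and $a'$, the linear form $Q\mapsto a^\top Qa'$ does not vanish identically on positive definite matrices. So $\Sigma_t$ is not identically zero when $H\neq0$, and its zero set is Lebesgue-null. A countable union over $t$ completes the proof.
\end{proof}

\end{document}
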